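# Radial-Basis-Function Networks and Wiener's Problem in $L^p$

Claude

*Autonomous unpublished manuscript*

**Park and Sandberg proved that the radial-basis-function networks generated by an integrable kernel are dense in $L^1$ exactly when the kernel has nonzero integral. We extend this criterion to every $L^p$, $1\le p<\infty$, in every dimension. For a kernel in $L^1\cap L^p$, density is decided by the cone on which its Fourier transform vanishes. In the plane the condition is that a capacity be zero, and in all dimensions we find the sharp sufficient condition on Hausdorff dimension. For $1<p<2$, no criterion in terms of zeros is possible if all nodes must share one smoothing factor.**

## 1 Introduction

We ask which kernels make radial-basis-function (RBF) networks universal approximators in $L^p(\mathbb R^r)$. Park and Sandberg (1993) answered this for $p=1$ and $p=2$ and gave a sufficient condition for the other exponents. Here we give a necessary and sufficient condition for integrable kernels and all finite $p\ge1$.

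We first fix notation. The exponent $q$ is always conjugate to $p$. Kernels, weights and target functions are real, while auxiliary functions may be complex. We write
$$\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}\,dx,\qquad K_\sigma(x)=\sigma^{-r}K(x/\sigma).$$
The *spectrum* $\operatorname{spec}g$ of $g\in L^q$ is the support of the distribution $\hat g$. A closed set $Z\subset\mathbb R^r$ is *$q$-thin* if no nonzero $g\in L^q(\mathbb R^r)$ has its spectrum in $Z$. Hausdorff dimension is denoted by $\dim$, and $C$ is a constant that may change from line to line.

An RBF network with kernel $K:\mathbb R^r\to\mathbb R$ is a finite sum
$$\sum_{i=1}^M w_i\,K\!\left(\frac{x-z_i}{\sigma_i}\right)$$
with weights $w_i\in\mathbb R$, centroids $z_i\in\mathbb R^r$ and smoothing factors $\sigma_i>0$. Following Park and Sandberg, we do not require $K$ to be radial. We write $S_1(K)$ for the family of all networks and $S_0(K)$ for those whose smoothing factors are equal. We also write $S_1(K;I)$ for the networks whose smoothing factors lie in a given set $I\subset(0,\infty)$. The associated zero sets are
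$$Z(K;I)=\{\xi:\hat K(\sigma\xi)=0\text{ for all }\sigma\in I\},\qquad Z(K)=Z(K;(0,\infty)).$$

Park and Sandberg (1993, Theorems 1 and 2) showed that, for integrable $K$, each of $S_0(K)$ and $S_1(K)$ is dense in $L^1$ if and only if $\int K\ne0$. They also showed that this condition suffices for density of $S_1(K)$ in $L^p$ when $K\in L^1\cap L^p$, and that it is not necessary for $p=2$. Later work retains the nonzero integral while discretizing the parameters (Filippov and Oswald 1995; Bui and Laugesen 2005) or changing the space (Feichtinger and Gumber 2020). For approximation on compact sets, which is a different problem, see Pinkus (1996) and Liao, Fang and Nuttle (2003).

With one fixed smoothing factor, our question is Wiener's problem on the span of translates. Wiener (1932) expected the zeros of $\hat K$ to decide it for $1<p<2$. Thinness of the zero set is sufficient, and it is necessary under an additional Hölder condition on $\hat K$ (Beurling 1951; Pollard 1951; Herz 1957). Lev and Olevskii (2011) disproved Wiener's conjecture: for each $1<p<2$, two functions in $L^1\cap L^p$ can have transforms with the same zeros although the translates of only one of them span $L^p$.

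Our main result is that Wiener's expectation becomes correct once the smoothing factor may vary in an interval, however short. No condition beyond $K\in L^1\cap L^p$ is needed.

## 2 Approximation Results

**Theorem 1.** *Let $1\le p<\infty$, let $K\in L^1(\mathbb R^r)\cap L^p(\mathbb R^r)$, and let $I\subset(0,\infty)$ be nonempty and open. Then $S_1(K;I)$ is dense in $L^p(\mathbb R^r)$ if and only if $Z(K;I)$ is $q$-thin. In particular, $S_1(K)$ is dense in $L^p(\mathbb R^r)$ if and only if $Z(K)$ is $q$-thin.*

*Proof.* Put $Z=Z(K;I)$. By Lemma 4(a) in the appendix, density fails exactly when some nonzero $h\in L^q$ satisfies
$$K_\sigma*h=0\qquad\text{for all }\sigma\in I.\tag{1}$$
By Lemma 4(b), such an $h$ has its spectrum in $Z$. Thus thinness implies density.

Conversely, let $0\ne g\in L^q$ have its spectrum in $Z$. We must construct a nonzero solution of (1). If $p=1$, take $h(x)=e^{2\pi i\langle x,\xi\rangle}$ with $\xi\in Z$. From now on $1<q<\infty$.

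Let $T_m$ be the Fourier multiplier operator with symbol $m$, and let $\|m\|_M$ be its norm on $L^q$. The standard properties (M1)–(M4) that we use are stated in the appendix. In particular, $\|1_H\|_M\le A$ for every affine half-space $H$, with $A$ depending only on $q$.

The first lemma is the key estimate. Multiplying the norms of the separate factors would give a bound exponential in $s$, but the true growth is polynomial. The lemma can be viewed as a quantitative form of a theorem of Varchenko and Gel'fand (1987): a function constant on the chambers of a hyperplane arrangement in $\mathbb R^r$ is a polynomial of degree at most $r$ in the half-space indicators.

**Lemma 1.** *Let $F=c_0+\sum_{j=1}^N c_j1_{H_j}$, where the $H_j$ are affine half-spaces of $\mathbb R^r$, all coefficients are real, and $\sum_{j=1}^N|c_j|\le s$. Then*
$$\|e^{iF}\|_M\le(1+As)^r.$$

*Proof of Lemma 1.* We use induction on $r$. For $r=0$, the function $e^{iF}$ is a constant of modulus one.

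Let $r\ge1$. Rotate the coordinates so that no boundary hyperplane is parallel to the first axis, and write $\xi=(\tau,\eta)\in\mathbb R\times\mathbb R^{r-1}$. Pass to complementary half-spaces where necessary and combine equal terms. After renaming the coefficients we have, almost everywhere,
$$F(\tau,\eta)=c+\sum_jc_j1_{\{\tau>\ell_j(\eta)\}},\qquad\sum_j|c_j|\le s,$$
with distinct affine functions $\ell_j$. Define
$$F_j(\eta)=c+\sum_{k\ne j}c_k1_{\{\ell_k(\eta)<\ell_j(\eta)\}}.$$

For almost every $\eta$ the numbers $\ell_j(\eta)$ are distinct. For such $\eta$, the step function $\tau\mapsto e^{iF(\tau,\eta)}$ equals $e^{ic}$ near $-\infty$ and jumps by $(e^{ic_j}-1)e^{iF_j(\eta)}$ at $\ell_j(\eta)$. Hence, almost everywhere,
$$e^{iF(\tau,\eta)}=e^{ic}+\sum_j(e^{ic_j}-1)\,1_{\{\tau>\ell_j(\eta)\}}\,e^{iF_j(\eta)}.\tag{2}$$

Each set $\{\ell_k<\ell_j\}$ is a half-space of $\mathbb R^{r-1}$, is empty, or is the whole space. The induction hypothesis therefore applies to $F_j$. Using (2), (M1)–(M3) and $|e^{ic_j}-1|\le|c_j|$, we obtain
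$$\|e^{iF}\|_M\le1+As(1+As)^{r-1}\le(1+As)^r.\qquad\square$$

Let $\mathcal R$ consist of the continuous real functions on $\mathbb R^r$ that are almost everywhere limits of a sequence of finite real sums $\sum c_j1_{H_j}$, with $\sum|c_j|$ bounded along the sequence. This is a real vector space. Its elements are bounded, and they are multipliers by (M3) and (M4).

Polynomial growth of exponentials gives a smooth functional calculus by a classical argument (compare Dixmier 1960). We use it as follows.

**Lemma 2.** *If $g\in L^q$ and $F\in\mathcal R$ vanishes on $\operatorname{spec}g$, then $T_F^{\,r+1}g=0$.*

*Proof of Lemma 2.* By Lemma 1 and (M4),
$$\|e^{2\pi itF}\|_M\le C(1+|t|)^r\qquad(t\in\mathbb R).$$
Choose $\Phi\in C_c^\infty(\mathbb R)$ with $\Phi(y)=y^{r+1}$ for $|y|\le1$. For $0<\epsilon\le1$ put
$$m_\epsilon=\epsilon^{r+1}\Phi(F/\epsilon)=\epsilon^{r+1}\int\hat\Phi(t)e^{2\pi itF/\epsilon}\,dt.$$
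Testing against pairs of Schwartz functions and applying Fubini's theorem gives
$$\|m_\epsilon\|_M\le C\epsilon^{r+1}\int|\hat\Phi(t)|(1+|t|/\epsilon)^r\,dt\le C\epsilon.\tag{3}$$

The multiplier $m=F^{r+1}-m_\epsilon$ vanishes on the open set $U=\{|F|<\epsilon\}$, which contains $\operatorname{spec}g$. If $\hat f\in C_c^\infty$, then
$$f*T_mg=T_{m\hat f}\,g=T_m(f*g).$$
The middle expression is zero when $\hat f$ is supported in $U$. The last is zero when $\hat f$ is supported in the complement of $\operatorname{spec}g$. These two open sets cover $\mathbb R^r$, so $T_mg$ has empty spectrum and is zero.

Thus $T_F^{\,r+1}g=T_{m_\epsilon}g$. Now let $\epsilon\to0$ in (3). $\square$

We return to the theorem. The next step is to show that averaging over the smoothing factor produces elements of $\mathcal R$. Let $\psi$ be a real Schwartz function on $\mathbb R$, and consider the continuous function
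$$F(\xi)=\int K(x)\psi(\langle x,\xi\rangle)\,dx=\iint1_{\{\langle x,\xi\rangle>y\}}K(x)\psi'(y)\,dx\,dy.\tag{4}$$
This representation is in the spirit of the method of rotations (Calderón and Zygmund 1956), and we sample it as in Barron (1993).

Put $s=\|K\|_1\|\psi'\|_1$, which we may assume positive. Draw $(x_j,y_j)$ independently with density $|K(x)\psi'(y)|/s$. Almost surely all $x_j$ are nonzero. For each $\xi$, the strong law of large numbers gives
$$\frac sN\sum_{j=1}^N\operatorname{sgn}\big(K(x_j)\psi'(y_j)\big)\,1_{\{\langle x_j,\xi\rangle>y_j\}}\longrightarrow F(\xi)$$
almost surely. By Fubini's theorem, almost every sample sequence gives convergence for almost every $\xi$. Hence $F\in\mathcal R$.

For $\varphi\in C_c^\infty(I)$ define $K^\varphi=\int\varphi(\sigma)K_\sigma\,d\sigma$. The integral converges in $L^1$, since $\sigma\mapsto K_\sigma$ is continuous there. We have
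$$\widehat{K^\varphi}(\xi)=\int\varphi(\sigma)\hat K(\sigma\xi)\,d\sigma=\int K(x)\hat\varphi(\langle x,\xi\rangle)\,dx.$$
The first integral vanishes on $Z$. The real and imaginary parts of the second have the form (4). Both parts therefore belong to the vector space
$$\mathcal R_Z=\{F\in\mathcal R:F=0\text{ on }Z\}.$$

Lemma 2 and the polarization identity
$$(r+1)!\,F_1\cdots F_{r+1}=\sum_{J\subset\{1,\dots,r+1\}}(-1)^{r+1-|J|}\Big(\sum_{j\in J}F_j\Big)^{r+1}$$
show that $T_{F_1}\cdots T_{F_{r+1}}g=0$ for all $F_1,\dots,F_{r+1}\in\mathcal R_Z$. Since $g\ne0$, there is a largest $k\in\{0,\dots,r\}$ for which some function
$$h=T_{F_1}\cdots T_{F_k}g,\qquad F_1,\dots,F_k\in\mathcal R_Z,$$
is nonzero. (For the use of powers in the Hölder case, compare Herz 1957.)

This $h$ belongs to $L^q$, and maximality gives $T_Fh=0$ for every $F\in\mathcal R_Z$. In particular, $K^\varphi*h=0$ for every $\varphi\in C_c^\infty(I)$. Let $\varphi$ run through probability densities whose supports shrink to a given $\sigma\in I$. Then $K^\varphi\to K_\sigma$ in $L^1$, and (1) follows. This proves Theorem 1. $\square$

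The theorem relates to the earlier criteria as follows.

1. Only the empty set is $\infty$-thin, and $Z(K)$ is empty exactly when $\int K\ne0$. Thus $p=1$ gives the nonzero-integral criterion for $S_1(K)$. Park and Sandberg's sufficient condition for $p>1$ is the case of empty $Z(K)$.

2. A closed set is $2$-thin exactly when it has measure zero. For integrable kernels this recovers their $L^2$ criterion, pointability.

3. The implication from thinness to density is classical. Its converse is elementary for $p\ge2$, because $\hat g$ is then a function. The new content is the converse for $1<p<2$, the range in which it fails for translates alone.

We next express the criterion geometrically. Let $r\ge2$, and let
$$E(K)=\{\omega\in Z(K):|\omega|=1\}$$
be the set of directions along which $\hat K$ vanishes.

For general sets, the dimension threshold for $q$-thinness is $2r/q$ (Beurling 1951; Herz 1957; Senthil Raani 2013). Recent work that takes further structure of the spectrum into account includes Deodhar and Iosevich (2026) and Cao and Pham (2026). For the cone $Z(K)$, the general threshold corresponds to $\dim E(K)<2r/q-1$. The correct threshold is
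$$d(p)=\max\Big\{(r-1)(p-1),\ \frac{2r}{q}-1\Big\},$$
which is strictly larger when $1<p<r/(r-1)$.

**Theorem 2.** *Let $r\ge2$ and $1<p<2$.*

*(i) If $K\in L^1\cap L^p$ and $\dim E(K)<d(p)$, then $S_1(K)$ is dense in $L^p(\mathbb R^r)$.*

*(ii) There is a Schwartz kernel $K$ with $\dim E(K)=d(p)$ for which $S_1(K)$ is not dense in $L^p(\mathbb R^r)$.*

*Proof.* Put $n=r-1$ and write $x=(x',x_r)$. For compact $B\subset\mathbb R^n$ let
$$\Gamma(B)=\{t(\eta,1):\eta\in B,\ t\in\mathbb R\}.$$
Fix a smooth probability density $b$ supported in the unit ball of $\mathbb R^n$, and put $b_\delta=\delta^{-n}b(\cdot/\delta)$. Given a nonzero $a\in C_c^\infty((0,\infty))$, define
$$\psi(y)=\int a(t)e^{2\pi ity}\,dt,\qquad Pu(x)=\int u(\eta)\psi(\langle x',\eta\rangle+x_r)\,d\eta$$
for $u\in C_c^\infty(\mathbb R^n)$. Changes of variables give
$$\widehat{Pu}(\xi)=\xi_r^{-n}a(\xi_r)\,u(\xi'/\xi_r)\tag{5}$$
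and
$$P\big[\delta^{-n}u((\cdot-y)/\delta)\big](x)=(Pu)(\delta x',\,x_r+\langle x',y\rangle).\tag{6}$$
By (5), $Pu$ is a Schwartz function with spectrum in $\Gamma(\operatorname{supp}u)$.

**Lemma 3.** *Let $g\in L^q$ have its spectrum in $Z(K)$. Let $\chi\in C_c^\infty(\mathbb R^n)$ and $B=\{\eta\in\operatorname{supp}\chi:(\eta,1)\in Z(K)\}$. Suppose that $\|P(\chi u)\|_p$ can be made arbitrarily small with $u\in C_c^\infty$ equal to $1$ near $B$. Then $\operatorname{spec}g$ contains no point $t(\eta,1)$ with $a(t)\chi(\eta)\ne0$.*

*Proof of Lemma 3.* By (5), the spectrum of $P(\chi-\chi u)$ is compact and disjoint from $Z(K)$. Hence
$$\|P\chi*g\|_\infty=\|P(\chi u)*g\|_\infty\le\|P(\chi u)\|_p\|g\|_q.$$
It follows that $\widehat{P\chi}\,\hat g=0$, and (5) gives the assertion. $\square$

To prove (i), fix $d$ with $\dim E(K)<d<d(p)$, and take any $a$ and $\chi$. The set $B$ of Lemma 3 is a Lipschitz image of a subset of $E(K)$, so its $d$-dimensional Hausdorff measure is zero. For any $j_0\ge1$, we can therefore cover $B$ by finitely many open balls of radii $2^{-j}$, $j\ge j_0$, with at most $2^{jd}$ balls of radius $2^{-j}$.

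Double the balls of radius $2^{-j}$, and let $\theta_j$ be the convolution of the indicator of their union with $b_{2^{-j}}$. Following Harvey and Polking (1970), put
$$u=1-\prod_j(1-\theta_j),\qquad v_j=\chi\,\theta_j\prod_{j_0\le k<j}(1-\theta_k).$$
Then $u=1$ near $B$ and $\chi u=\sum_jv_j$. The support of $v_j$ lies in at most $2^{jd}$ balls of radius $3\cdot2^{-j}$. Since $0\le\theta_k\le1$ and $\sum_{k\le j}2^k\le2^{j+1}$, Leibniz's rule gives
$$|\partial^\beta v_j|\le C_\beta2^{j|\beta|},$$
with constants independent of the cover.

By (5) and Plancherel's theorem,
$$\|(1+2^{-j}|x|)^rPv_j\|_2\le C2^{j(d-n)/2}.\tag{7}$$
The Cauchy–Schwarz inequality then gives $\|Pv_j\|_1\le C2^{j(d+1)/2}$.

There is a second $L^1$ bound. A smooth partition of unity splits $v_j$ into at most $C2^{jd}$ functions $w(2^j(\cdot-y))$, where the functions $w$ have a common compact support and uniformly bounded derivatives of each order. By (6), the image of such a piece under $P$ has $L^1$ norm $\|Pw\|_1\le C$. Hence $\|Pv_j\|_1\le C2^{jd}$.

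Combine these two bounds with (7) and the inequality $\|f\|_p^p\le\|f\|_1^{2-p}\|f\|_2^{2(p-1)}$. The result is
$$\|Pv_j\|_p^p\le C2^{-j\lambda},\qquad\lambda=\max\Big\{n(p-1)-d,\ \frac p2\Big(\frac{2r}q-1-d\Big)\Big\}>0.$$
Thus $\|P(\chi u)\|_p\le C2^{-j_0\lambda/p}$, and Lemma 3 applies.

Since $a$, $\chi$ and the orthonormal coordinates were arbitrary, every $g\in L^q$ with spectrum in $Z(K)$ has spectrum in $\{0\}$. By Lemma 4(c), $g=0$. Theorem 1 now gives (i).

For (ii) we use a random construction, in the tradition of Salem (1951). Let $d>d(p)$, and let $u\in C_c^\infty(\mathbb R^n)$ be a probability density. For $0<\delta<1$, draw $N=\lceil\delta^{-d}\rceil$ independent points $y_i$ with density $u$, and put
$$\tilde u=\frac1N\sum_{i=1}^Nb_\delta(\cdot-y_i).$$
We claim that
$$\mathbb E\|P\tilde u-Pu\|_q^q\to0\qquad(\delta\to0).\tag{8}$$

The mean of $P\tilde u$ is $P(u*b_\delta)$, which tends to $Pu$ in the Schwartz space. By (6), $P\tilde u(x)$ is an average of $N$ independent copies of
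$$X(x)=(Pb)(\delta x',\,x_r+\langle x',y_1\rangle).$$
Put $V(x)=\mathbb E|X(x)|^2$. Rosenthal's inequality, stated in the appendix, gives
$$\mathbb E\|P\tilde u-\mathbb EP\tilde u\|_q^q\le CN^{1-q}\delta^{-n}\|Pb\|_q^q+CN^{-q/2}\int V^{q/2}\,dx.\tag{9}$$
The first term tends to zero because $d>n(p-1)=n/(q-1)$.

Since $d>0$ and $d>2r/q-1$, we can choose $\gamma$ with $\max\{0,r-q/2\}<\gamma<dq/2$. We have
$$|Pb(x)|^2\le C(1+|x'|)^{-\gamma}(1+x_r^2)^{-1},$$
and for $x'\ne0$ the variable $\langle x',y_1\rangle$ has density at most $C/|x'|$, with $C$ depending on $u$. Consequently,
$$\sup_{x_r}V\le\frac C{1+|x'|},\qquad\int V\,dx_r\le\frac C{(1+\delta|x'|)^{\gamma}}\le\frac{C\delta^{-\gamma}}{(1+|x'|)^\gamma}.$$
It follows that
$$\int V^{q/2}\,dx\le C\delta^{-\gamma}\int_{\mathbb R^n}(1+|x'|)^{1-q/2-\gamma}\,dx'\le C\delta^{-\gamma}.$$
The second term of (9) is therefore at most $C\delta^{dq/2-\gamma}$. This proves (8).

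Start with $u_0=b$ and $\delta_0=1$. At stage $k\ge1$, apply (8) to $u_{k-1}$ with $d_k=d(p)+1/k$. Choose $\delta_k\le\delta_{k-1}/2$ and a realization $u_k$, with its centers in $\operatorname{supp}u_{k-1}$, such that
$$\|Pu_k-Pu_{k-1}\|_q<2^{-k-1}\|Pb\|_q.$$
Then $Pu_k$ converges in $L^q$ to some $g\ne0$.

Let $B_k$ be the union of the $\lceil\delta_k^{-d_k}\rceil$ closed balls of radius $2\delta_k$ about the centers chosen at stage $k$. We have $\operatorname{supp}u_k\subset B_k$ and $B_{k+1}\subset B_k$. The compact set $B=\bigcap_kB_k$ therefore satisfies
$$\dim B\le d(p),\qquad\operatorname{spec}g\subset\bigcap_k\Gamma(B_k)=\Gamma(B).$$

Lemma 4(d) provides a real Schwartz kernel $K$ whose transform has zero set $\Gamma(B)$. Then $Z(K)=\Gamma(B)$, and $S_1(K)$ is not dense by Theorem 1. Finally, $\dim E(K)=\dim B\le d(p)$, and (i) forces equality. $\square$

In the plane we can decide every case, including the critical dimension. For $1<p<2$ and a function $u$ on $\mathbb R$, put $\Delta_hu=u(\cdot+h)-u$ and
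$$\|u\|_W^p=\|u\|_p^p+\int\|\Delta_hu\|_p^p\,|h|^{p-3}\,dh.$$
This is the norm of the fractional Sobolev space $W^{\alpha,p}(\mathbb R)$ with $\alpha=2/p-1$. The corresponding capacity of a compact set $B$ is
$$\operatorname{cap}_p(B)=\inf\{\|u\|_W^p:u\in C_c^\infty(\mathbb R),\ u=1\text{ near }B\}.$$

If $K\ne0$, then $E(K)$ is a proper closed symmetric subset of the circle. After a rotation, which does not affect density, we may assume that $(\pm1,0)\notin E(K)$. The set of slopes
$$B(K)=\{\eta\in\mathbb R:\hat K(t\eta,t)=0\text{ for all }t\in\mathbb R\}$$
is then compact, and $\Gamma(B(K))\subset Z(K)\subset\Gamma(B(K))\cup\{0\}$.

**Theorem 3.** *Let $1<p<2$, and let $K\in L^1(\mathbb R^2)\cap L^p(\mathbb R^2)$ be nonzero, with coordinates chosen as above. Then $S_1(K)$ is dense in $L^p(\mathbb R^2)$ if and only if $\operatorname{cap}_p(B(K))=0$.*

*Proof.* Write $B=B(K)$. When $r=2$, the operator $P$ is a continuous wavelet transform in different coordinates. The two estimates below are instances of the familiar wavelet description of $W^{\alpha,p}$, and we prove them directly.

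Multiplication by $\chi\in C_c^\infty$ is bounded in $\|\cdot\|_W$. Indeed,
$$\|\Delta_h(\chi u)\|_p\le C\|\Delta_hu\|_p+C\min\{1,|h|\}\|u\|_p,$$
and $\int\min\{1,|h|\}^p|h|^{p-3}\,dh<\infty$. The same integral shows that the $C^1$ norm dominates $\|\cdot\|_W$ on functions supported in a fixed interval.

Suppose that $\operatorname{cap}_p(B)=0$. Since $\int\psi=a(0)=0$, we have for $x_1\ne0$
$$Pu(x_1,-x_1\eta)=\int\Delta_hu(\eta)\,\psi(x_1h)\,dh.$$
Hölder's inequality and the substitution $x_2=-x_1\eta$ give
$$\|Pu\|_p^p\le\|\psi\|_1^{p-1}\int\|\Delta_hu\|_p^p\int|x_1|^{2-p}|\psi(x_1h)|\,dx_1\,dh\le C\|u\|_W^p.$$
Hence Lemma 3 applies for all $a$ and $\chi$.

If $g\in L^q$ has spectrum in $Z(K)$, this spectrum therefore misses the open upper half-plane. Applying the same argument to $\bar g$ excludes the open lower half-plane. Only the origin remains, so $g=0$ by Lemma 4(c). Theorem 1 gives density.

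Suppose instead that $\operatorname{cap}_p(B)>0$. Fix $\chi\in C_c^\infty$ equal to $1$ near $B$. In the norm $\|\cdot\|_W$, it has positive distance from the test functions that vanish near $B$. The Hahn–Banach theorem gives a distribution $U$ supported in $B$ such that $U(\chi)=1$ and $|U(v)|\le C\|v\|_W$ for all test functions $v$.

Define
$$g(x)=U\big(\chi(\cdot)\,\psi(x_1\,\cdot+x_2)\big).$$
This smooth function is nonzero, since $g(0,x_2)=\psi(x_2)$. The functions $P(U*b_\delta)$ converge to $g$ pointwise with a uniform polynomial bound, so $\operatorname{spec}g\subset\Gamma(B)$. It remains to show that $g\in L^q$.

For $f\in C_c^\infty(\mathbb R^2)$ put
$$w_t(y)=\int f(t,x_2)\psi(y+x_2)\,dx_2,\qquad\nu(t)=\|f(t,\cdot)\|_p.$$
The $L^p$ and $L^\infty$ norms of $w_t$ and $w_t'$ are at most $C\nu(t)$, and $\|\nu\|_p=\|f\|_p$. Moreover, $\int fg=U(\chi v_0+\chi v_1)$, where
$$v_0(\eta)=\int_{|t|\le1}w_t(t\eta)\,dt,\qquad v_1(\eta)=\int_{|t|>1}w_t(t\eta)\,dt.$$

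The $C^1$ norm of $v_0$ is at most $C\|f\|_p$, so $\|\chi v_0\|_W\le C\|f\|_p$. Since $q>p$, Hölder's inequality gives
$$\|v_1\|_p\le C\int_{|t|>1}|t|^{-1/p}\nu(t)\,dt\le C\|f\|_p.$$
We also have
$$\|\Delta_hv_1\|_p\le C\int\min\{1,|th|\}\,|t|^{-1/p}\nu(t)\,dt.$$
With $\kappa(y)=|y|^{-\alpha}\min\{1,|y|\}$, this reads
$$|h|^{-\alpha}\|\Delta_hv_1\|_p\le C\int\kappa(th)\,|t|^{1/p}\nu(t)\,\frac{dt}{|t|}.$$

Because $0<\alpha<1$, the function $\kappa$ is integrable with respect to $dy/|y|$. Young's inequality on the multiplicative group $\mathbb R\setminus\{0\}$ bounds the $L^p(dh/|h|)$ norm of the left side by $C\|\nu\|_p$. Since $-\alpha p-1=p-3$, we obtain $\|v_1\|_W\le C\|f\|_p$.

Thus $|\int fg|\le C\|f\|_p$, so $g\in L^q$. By Theorem 1, $S_1(K)$ is not dense. $\square$

This capacity vanishes on compact sets of finite $(p-1)$-dimensional Hausdorff measure and is positive on those of dimension greater than $p-1$ (Adams and Hedberg 1996, Sections 4.4 and 5.1). For example, suppose that $K$ is bounded and integrable and that $B(K)$ is the middle-thirds Cantor set. For $1<p<2$, the family $S_1(K)$ is then dense in $L^p(\mathbb R^2)$ exactly when $p\ge1+\log2/\log3$.

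Our last result explains why Theorem 1 is formulated for $S_1$. In $L^1$, the families $S_0(K)$ and $S_1(K)$ obey the same criterion. For $1<p<2$, the example of Lev and Olevskii can be adapted to $S_0(K)$, even though each network may choose its own common smoothing factor.

**Proposition 1.** *Let $r\ge1$ and $1<p<2$. There are kernels $K,K^\sharp\in L^1(\mathbb R^r)\cap L^p(\mathbb R^r)$ whose transforms have the same zero set, such that $S_0(K)$ is dense in $L^p(\mathbb R^r)$ and $S_0(K^\sharp)$ is not.*

*Proof.* By the theorem of Lev and Olevskii in the appendix and Lemma 4(a),(b), there is a bounded $f_1\in L^1(\mathbb R)$ whose translates span complex $L^p(\mathbb R)$, and whose transform has a compact zero set $Y$ that is not $q$-thin. After modulation and dilation, $Y\subset(2,3)$.

Choose $\rho\in C_c^\infty(\mathbb R)$ that is nonzero exactly on $(1,4)$. Define $f$ by $\hat f=\rho\hat f_1$, and set
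$$k(x)=2\operatorname{Re}\sum_{j\in\mathbb Z}8^{-|j|}f(4^jx).$$
The series converges in $L^1\cap L^\infty$. On $(4^j,4^{j+1})$, the function $\hat k$ equals $\hat f_1(4^{-j}\cdot)$ times a smooth function without zeros. The zero set of $\hat k$ is
$$Y^*=\{0\}\cup\bigcup_{j\in\mathbb Z}\pm4^j(Y\cup\{1\}).$$

Suppose that $k*h=0$ with $h\in L^q$, which we may take to be real. If $\hat\varphi\in C_c^\infty((4^j,4^{j+1}))$, then $f_1(4^j\cdot)*\varphi$ is the convolution of $k$ with a Schwartz function. Hence $f_1(4^j\cdot)*(\varphi*h)=0$, and the spanning property of $f_1$ gives $\varphi*h=0$. Thus $\operatorname{spec}h\subset\{0\}\cup\{\pm4^j:j\in\mathbb Z\}$, and $h=0$ by Lemma 4(c). So the translates of $k$ span $L^p(\mathbb R)$.

Put $K(x)=k(x_1)e^{-x_2^2-\dots-x_r^2}$. Translates of a Gaussian span $L^p$, by Lemma 4(a),(b), and sums of tensor products are dense. Hence the translates of $K$ span $L^p(\mathbb R^r)$, and $S_0(K)$ is dense.

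The zero set of $\hat K$ is $Z=Y^*\times\mathbb R^{r-1}$, and $4Z=Z$. Let $K^\sharp$ be the kernel supplied for $Z$ by Lemma 4(d). Take a nonzero function in $L^q(\mathbb R)$ with spectrum in $Y$, and multiply it by a nonzero Schwartz function of the remaining variables with compact spectrum. This gives $0\ne g\in L^q(\mathbb R^r)$ with compact spectrum in $Z$.

By Lemma 4(d), $K^\sharp*g(4^j\cdot)=0$ for every integer $j$. Write any $\sigma>0$ as $4^j\tau$ with $\tau\in[1,4]$. Rescaling gives $K^\sharp_\sigma*g(\cdot/\tau)=0$. For $G(x)=e^{-|x|^2}$ and any $Q\in S_0(K^\sharp)$, Hölder's inequality now yields
$$\|G-Q\|_p\ge\min_{1\le\tau\le4}\frac{\|G*g(\cdot/\tau)\|_\infty}{\|g(\cdot/\tau)\|_q}.$$
The quotient is continuous in $\tau$, and it is positive because $\hat G$ has no zeros. Thus $G$ is not in the closure of $S_0(K^\sharp)$. $\square$

## 3 Concluding Remarks

The nonzero-integral condition is the case $p=1$ of a criterion that holds in every $L^p$, $1\le p<\infty$: the cone $Z(K)$ must be $q$-thin. It follows, for instance, that if $K,K'\in L^1\cap L^p$, if $Z(K')\subset Z(K)$, and if $S_1(K)$ is dense, then $S_1(K')$ is dense as well.

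The hypothesis that $I$ be open cannot simply be omitted from Theorem 1. The kernel $K$ of Proposition 1 is a counterexample both for $I=\{1\}$ and for $I=\{4^j:j\in\mathbb Z\}$.

We have not treated nonintegrable kernels, and we have not estimated the number of nodes needed for a given accuracy. For $r\ge3$, Theorem 1 is exact and the threshold in Theorem 2 is sharp, but we have no geometric description of all thin cones comparable to Theorem 3.

## Appendix

The following lemma collects standard facts.

**Lemma 4.** *Let $1\le p<\infty$.*

*(a) For $K\in L^p$ and nonempty $I\subset(0,\infty)$, the space $S_1(K;I)$ fails to be dense in $L^p$ if and only if (1) has a nonzero solution $h\in L^q$. The same holds with complex kernels, weights and targets.*

*(b) If $f\in L^1$, $h\in L^q$ and $f*h=0$, then $\hat f$ vanishes on $\operatorname{spec}h$.*

*(c) If $h\in L^q$ and $q<\infty$, then $\operatorname{spec}h$ has no isolated point.*

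*(d) For every closed set $Z=-Z$ there is a real Schwartz function $K$ such that $\hat K$ has zero set $Z$, and $K*h=0$ whenever $h\in L^q$ has compact spectrum in $Z$.*

*Proof.* Part (a) is the Hahn–Banach theorem, with the annihilating function written as $h(-\cdot)$. The convolutions in (1) are continuous, and for real $K$ one may pass to the real or imaginary part of $h$.

For bounded $h$, part (b) is Theorem 9.3 of Rudin (1973). In general, convolve $h$ with a Gaussian, which makes it bounded and preserves its spectrum.

For (c), a smooth cutoff of $\hat h$ around an isolated point would produce a nonzero polynomial times a character in $L^q$. No such function exists.

For (d), write the complement of $Z$ as a countable union of open balls. For each ball take a nonnegative smooth function that is positive exactly there. Sum these functions with positive coefficients small enough for convergence in the Schwartz space, and let $\hat K$ be the even part of the sum. All derivatives of $\hat K$ vanish on $Z$. Its product with a distribution compactly supported in $Z$ is therefore zero (Hörmander 1983, Theorem 2.3.3). $\square$

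**Fourier multipliers** (see Grafakos 2014, Sections 2.5 and 5.1). Let $1<q<\infty$. A bounded measurable function $m$ is a multiplier if the operator defined on Schwartz functions by $\widehat{T_mf}=m\hat f$ extends boundedly to $L^q$.

- **(M1)** Multipliers form a commutative algebra, with $T_{mm'}=T_mT_{m'}$. For $f\in L^1$ and $g\in L^q$, we have $T_{\hat f}\,g=f*g$.
- **(M2)** Rotating or translating $m$ preserves $\|m\|_M$. Regarding $m$ as a function of additional variables does not increase this norm.
- **(M3)** Half-space indicators are multipliers, with norms bounded by a constant depending only on $q$. This follows from M. Riesz's theorem on the Hilbert transform and (M2).
- **(M4)** If uniformly bounded functions $m_k$ converge almost everywhere to $m$, then $\|m\|_M\le\liminf_k\|m_k\|_M$.

**Inequality of Rosenthal (1970), identically distributed case.** *If $2<q<\infty$ and $X_1,\dots,X_N$ are independent copies of a complex random variable $X$ with finite $q$th moment, then*
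$$\mathbb E\Big|\frac1N\sum_{i=1}^NX_i-\mathbb EX\Big|^q\le C_q\Big(N^{1-q}\,\mathbb E|X|^q+N^{-q/2}\big(\mathbb E|X|^2\big)^{q/2}\Big).$$

**Corollary 2 of Lev and Olevskii (2011).** *For each $1<p<2$ there are two complex functions in $L^1(\mathbb R)\cap C_0(\mathbb R)$ whose Fourier transforms have the same compact zero set, such that the translates of exactly one of them span a dense subspace of $L^p(\mathbb R)$.*
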